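# A dimension threshold for stable oracle variable selection via a fixed random-effect model

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 62J07, 62F12

**Keywords:** h-likelihood; Iterative weighted least squares; Oracle property; Random-effect models; Variable selection

**Abstract.** We ask whether one proper random-effect model, with nothing tuned to the sample size, can make iterative weighted least squares an oracle procedure. The setting is normal regression with known variance, a fixed number $d$ of predictors and a nonsingular limiting design. The random effects are mixtures of centred normals, and the iteration starts at least squares. For $d\ge3$ we construct a correlated model whose h-likelihood iteration has the oracle property at every parameter value and is stable, meaning that all iterates are simultaneously consistent. For $d\le2$ no proper model does this. Conditionally independent random effects fail in every dimension. With $k$ null coefficients and an orthogonal design, their best limiting probability of selection error lies between $e^{-(5/2+o(1))k^2}$ and $e^{-2k^2}$.

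## 1. Introduction

Suppose that observations follow

$$y_i=x_i^T\beta+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

with independent $N(0,\phi)$ errors. The variance $\phi$ is known and the dimension $d$ is fixed. We put $A=X^TX/\phi$ and assume that $A/n$ has a positive definite limit $A_\infty$. Let $N=\{j:\beta_j=0\}$, $k=|N|$ and $S=N^c$. We write $z\sim N(\beta,A^{-1})$ for the least squares estimator, and $b^\circ$ for the oracle least squares estimator under the restriction $b_N=0$.

Oracle properties are usually obtained by letting a penalty change with $n$. This is how they arise for SCAD [3], the adaptive LASSO [13], generalized double Pareto priors [1] and broken adaptive ridge [2]. Lee et al. [8] point out that their hierarchical prior must also depend on $n$ for this purpose. Fixed priors can give consistent Bayes factors [10], but these require comparisons among submodels.

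Lee and Oh [9] suggested that the oracle property could instead come from a fixed random-effect model. Their normal–gamma model gives a penalty unbounded at the origin, which they fit by iterative weighted least squares (IWLS) started at $z$; see [7] for a high-dimensional extension. Their argument concerns the existence of a suitable local maximizer. Since the h-likelihood is infinite on every coordinate hyperplane, it is the algorithm that decides which model is reported.

This distinction matters. Under orthogonality, reweighted ridge regression with the normal–Jeffreys prior thresholds at two standard errors [4,5], so it keeps a null predictor with probability about $0.046$. That prior already has a nonintegrable pole. One might therefore expect every proper model to fail.

We show that the answer depends on the dimension and on the dependence among the random effects. Theorem 1 shows that a proper model with the stable oracle property at every $\beta$ exists if and only if $d\ge3$. The model constructed depends on $d$ alone. Theorem 2 shows that conditional correlation is indispensable. Without it, the error probability cannot vanish, and under orthogonality the logarithm of its optimal limit is of order $-k^2$.

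Nonseparable penalties are known to have advantages for sparse recovery and optimization [11,12], and shared variance components appear in [8]. To our knowledge, earlier work gives neither a fixed proper model whose IWLS limit is an oracle estimator, nor lower bounds that allow arbitrary dependence among variance components.

Section 2 defines the models. Section 3 treats the oracle property, and Section 4 treats conditionally independent effects. Section 5 concludes. The correlated model is constructed and analysed in the Appendix.

## 2. Dependent random effects for variable selection

Let

$$\beta\mid u\sim N_d(0,\Omega_u^{-1}),\tag{2}$$

where $\Omega_u$ is positive definite and $u$ has a density or mass function $f(u)$. Neither depends on $n$. We allow two methods of fitting.

- **h-likelihood (HL):** $\pi(b)=\sup_u f(b\mid u)f(u)$ and $W(b)=\Omega_{\hat u(b)}$, where $\hat u(b)$ is a maximizer chosen by a fixed measurable rule.
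- **EM:** $\pi$ is the marginal density of $\beta$ and $W(b)=E(\Omega_u\mid\beta=b)$.

The penalty is $-\phi\log\pi$, and the IWLS sequence is

$$b^0=z,\qquad b^{t+1}=\{A+W(b^t)\}^{-1}Az.\tag{3}$$

If $W(b^t)$ is undefined or $\pi(b^t)=\infty$, the sequence stays at $b^t$.

We call the model *proper* if $\int\pi<\infty$. This is automatic for EM. It is also automatic for HL with discrete $u$, since a supremum is at most a sum. The model of [9] is proper for all fixed $w,\theta>0$: each factor of its $\pi$ is proportional to

$$\sup_{u>0}u^{1/w-1/2}\exp\{-b^2/(2\theta u)-u/w\},$$

which is $O(1+|b|^{2/w-1})$ near zero and has exponential tails.

The *oracle property* holds at $\beta$ if, with probability tending to one, (3) converges to a limit $\hat\beta$ with $\hat\beta_N=0$, and $\hat\beta-b^\circ=o_p(n^{-1/2})$. It is *stable* if also $\sup_t|b^t-\beta|\to0$ in probability. Stability means that the estimator is consistent wherever the computation is stopped.

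Write $|x|_A^2=x^TAx$, and call the polygon joining $b^0,b^1,\dots$ the *path*. The next lemma uses the familiar minorization argument for IWLS [6].

**Lemma 1.** *The function $\pi$ is bounded away from zero on bounded sets, and $\log\pi(rb)$ is convex and nonincreasing in $r^2$. If every $\Omega_u$ is diagonal, then $\log\pi(b)$ is convex and coordinatewise nonincreasing in $(b_1^2,\dots,b_d^2)$. Every point $x$ of the path satisfies*

$$2\log\pi(x)\ge2\log\pi(z)+|x-z|_A^2.\tag{4}$$

**Proof.** The first assertions hold for each normal kernel and are preserved by taking suprema or mixtures. The definition of $\hat u$, or Jensen's inequality, gives

$$2\log\pi(x)-|x-z|_A^2\ge2\log\pi(b)+b^TW(b)b-x^TW(b)x-|x-z|_A^2,$$

with equality at $x=b$. For $b=b^t$, the right side is concave and is maximized at $b^{t+1}$. Along the segment from $b^t$ to $b^{t+1}$, the left side is therefore at least its value at $b^t$. Induction gives (4). $\square$

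## 3. Oracle property and dimension

**Theorem 1.** *Under the assumptions on (1), the following hold.*

1. *For $d\ge3$ there is a proper model (2), with discrete $u$ and depending only on $d$, whose HL iteration has the oracle property at every $\beta\in\mathbb R^d$. Moreover, $\sup_t|b^t-\beta|=O_p(n^{-1/2})$.*
2. *For $d\le2$, no proper model, fitted by HL or EM, has the stable oracle property at any $\beta$ with exactly one zero coordinate.*

**Proof.** Part 1 is proved in the Appendix. Part 2 for $d=1$ follows from Theorem 2 below.

Let $d=2$ and $\beta=(\beta_1,0)$ with $\beta_1\ne0$, and suppose that the stable oracle property holds. Use coordinates $x=r(\beta_1,s)$ and put

$$\psi(r,s)=2\log\pi(x),\qquad 1/2\le r\le2,\quad|s|\le1.$$

This function is bounded below. Integrating $\pi$ over $1/4\le r\le1/2$ and using radial monotonicity gives

$$\int_{-1}^1e^{\psi(1,s)/2}\,ds\le\int_{-1}^1e^{\psi(1/2,s)/2}\,ds<\infty.\tag{5}$$

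Call $s$ *$n$-good* if $\psi(1/2,s)\le2\log n$. By (5), the other values of $s$ have measure $O(1/n)$. For $n$-good $s$, convexity in $r^2$ makes $\psi(\cdot,s)$ Lipschitz on $[3/4,3/2]$ with constant $O(\log n)$.

Fix $K>0$. For every large $n$ there is a realization $z=r_n(\beta_1,s_n)$ such that:

- $|z-\beta|\le n^{-1/2}\log n$ and $K\le\sqrt n\,s_n\le2K$;
- $s_n$ is $(n/16)$-good;
- the path stays in $\{3/4\le r\le3/2,\ |s|\le1\}$ and $b_2^t\to0$.

Indeed, the first event has a positive limiting probability. The second fails with probability $O(n^{-1/2})$, since the conditional density of $s_n$ given $z_1$ near $\beta_1$ is $O(\sqrt n)$. The third has probability tending to one by assumption.

For each $n$-good $s\in(0,K/(2\sqrt n)]$, this path contains a point $x=r(\beta_1,s)$. By (4), $|x-z|_A^2=O(\log n)$, so $r-1=O(n^{-1/2}\log n)$. Also $\sqrt n\,|x_2-z_2|\ge K/2-o(1)$. The Lipschitz bound and (4) now give, for large $n$,

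$$\psi(1,s)\ge\psi(1,s_n)+cK^2,\tag{6}$$

where $c>0$ depends only on $A_\infty$.

We may take $s=s_{16n}$ in (6). Iterating along $n=16^i$ and applying (6) once more shows that $\psi(1,s)\ge cK^2i-O(1)$ on a set whose measure is at least a constant times $4^{-i}$. If $cK^2>2\log4$, this contradicts (5). $\square$

**Remark.** Properness limits how fast $\pi$ can grow near a coordinate subspace on average, but it permits rapid growth on thin sets. In part 1, the first step moves the estimate almost onto a nearby hyperplane. Along that hyperplane, $\pi$ rises steeply enough to pull the null coefficients towards zero. The hyperplane must pass through the origin and must also lead to $\{b_N=0\}$ near $\beta$. With a single null coefficient, this requires two further coordinates.

## 4. Selection error of conditionally independent effects

We now require every $\Omega_u$ to be diagonal, but allow arbitrary dependence among its entries. Put $\sigma_j^2=(A_\infty^{-1})_{jj}$, and let $(Z_j)_{j\in N}$ have the limiting normal law of $(\sqrt n\,z_j/\sigma_j)_{j\in N}$. A *selection error* occurs unless (3) converges to a vector with support $S$.

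**Theorem 2.** *Suppose that $k\ge1$.*

1. *For every proper diagonal model, fitted by HL or EM,*
$$\limsup_{n\to\infty}P\Big(\inf_t|b_j^t|>0\text{ for all }j\in N\Big)\ge P\Big(\sqrt{5k}\le|Z_j|\le1.02\sqrt{5k}\text{ for all }j\in N\Big)>0.$$
2. *For each $\rho\in(0,1)$ there is a proper diagonal model, depending only on $d$ and $\rho$, whose HL iteration under $X^TX=nI$ satisfies*
$$\limsup_{n\to\infty}P(\text{selection error})\le\{2\Phi(-2\sqrt\kappa)\}^k,\qquad\kappa=\rho+\rho^2(k-1).$$

**Proof.** For part 1, put $F(x_S,\tau)=2\log\pi(x_S,\tau\sigma_N)$. Coordinatewise monotonicity gives $\pi(x)\prod_j|x_j|\le\int\pi$. Hence, for $x_S$ in a small box about $\beta_S$,

$$-C\le F(x_S,\tau)\le2k\log(1/\tau)+C,\qquad0<\tau\le1.\tag{7}$$

When $\tau\asymp n^{-1/2}$, convexity in the squared coordinates makes $F(\cdot,\tau)$ Lipschitz on a smaller box with constant $O(\log n)$.

Let $K=\sqrt{5k}$, $K_0=0.28K$ and $K_1=1.02K$. For infinitely many $n$,

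$$F(\beta_S,K_0/\sqrt n)-F(\beta_S,K_1/\sqrt n)\le2.59k.\tag{8}$$

Otherwise, along $n_{i+1}=\lceil n_iK_1^2/K_0^2\rceil$, monotonicity would give $F(\beta_S,K_1/\sqrt{n_i})\ge2.59ki-O(1)$. This contradicts (7), because $2\log(K_1/K_0)<2.586$.

Take a large $n$ satisfying (8). Suppose that $|z-\beta|\le n^{-1/2}\log n$ and that $K\le\sqrt n|z_j|/\sigma_j\le K_1$ for all $j\in N$. Assume that the path has a first point $x$ at which $\min_{j\in N}\sqrt n|x_j|/\sigma_j=K_0$.

Up to that point, and as long as its $S$-coordinates lie in the box, the path is within $O(\sqrt{\log n/n})$ of $z$, by (4), (7) and monotonicity. It therefore cannot leave the box. Using (4), (8) and the Lipschitz bound, we obtain

$$|x-z|_A^2\le F(x_S,K_0/\sqrt n)-F(z_S,K_1/\sqrt n)\le2.59k+o(1).$$

However, the coordinate attaining the minimum gives

$$|x-z|_A^2\ge(x_j-z_j)^2/(A^{-1})_{jj}\ge(K-K_0)^2-o(1)=2.592k-o(1).$$

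Thus no such point exists, which proves part 1.

For part 2, let $u=(M,j,v,s)$, where $j\in M\subset\{1,\dots,d\}$ and

$$v,s\in\{e^{\sqrt m}:m=1,2,\dots\},\qquad(\log v)^2\le s\le v^\rho.$$

Let $\Omega_u$ have diagonal entry $v$ at $j$, entries $s$ on $M\setminus\{j\}$, and ones elsewhere. Set $f(u)\propto(\det\Omega_u)^{-(1-\rho)/2}$. These weights are summable, since $\sum_m me^{-c\sqrt m}<\infty$ for $c>0$. Then $\hat u(b)$ maximizes the score

$$\rho\log\det\Omega_u-b^T\Omega_ub.$$

Put $a=n/\phi$, and let $j$ be the almost surely unique minimizer of $|z_i|$ over $N$. Write $\zeta=\sqrt a\,|z_j|$. For a fixed $\eta>0$, we work on the event

$$\eta\le\zeta\le2\sqrt\kappa-\eta,\qquad\sqrt a\,|z-\beta|\le1/\eta.$$

We show by induction that, for large $n$, every selected $u$ has $M=N$ and distinguished index $j$. By the induction hypothesis, the current iterate has $b_S=\beta_S+o(1)$ and

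$$b_j=\frac{az_j}{a+v_0},\qquad b_i=\frac{az_i}{a+s_0}\quad(i\in N\setminus\{j\}),$$

where $(v_0,s_0)$ is the previous choice, initially $(0,0)$. Put $\tau=b_j^{-2}\ge cn$ and $\omega=(a+s_0)^2/a$. Then $(\log\tau)^2\le C\omega$, and $b_j^2<b_i^2\asymp1/\omega$ for $i\in N\setminus\{j\}$.

Scores with $M\not\subset N$ are at most $d\log v-c(\log v)^2$, and so are bounded above. The choice $M=\{j\}$, $v\asymp\tau$ scores $\rho\log\tau-O(1)$. Hence the maximizer has $M\subset N$, and its $v$ and $s$ diverge with $n$. Exchanging coordinates shows that its distinguished index is $j$. Since its score is positive, $v\le d\tau\log v$, and so $(\log v)^2\le C\omega$.

We may also assume that $s\le C\omega$. If $M=\{j\}$, the score does not involve $s$, and we take the smallest admissible value. Otherwise, a larger $s$ could be improved by replacing it with a grid value in $[s/4,s/2]$. Adding an index of $N\setminus M$ would now gain $\rho\log s-O(1)>0$. Thus $M=N$, completing the induction.

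Furthermore, $v\ge c\tau$. If not, replace $v$ by a grid value $v'\asymp\tau$, and raise $s$ to the smallest admissible value if necessary. This gains at least $\rho\log(v'/v)-C>0$. The update of $\xi=b_j/z_j$ therefore satisfies $\xi^+\le C\xi^2$, which is at most $\xi/2$ when $\xi$ is below a fixed $\xi_0>0$.

When $\xi\ge\xi_0$, we have $\tau\asymp n$ and $v^\rho=o(n)$. Ratios of consecutive grid values tend to one. After optimizing $s$, the score is thus $\kappa\log v-v/\tau+o(1)$, up to a constant. Hence $v=(\kappa+o(1))\tau$ and

$$\xi^+=\frac{\zeta^2\xi^2}{\zeta^2\xi^2+\kappa+o(1)}\le\frac{\zeta\,\xi}{2\sqrt{\kappa+o(1)}}\le(1-c)\xi.$$

Therefore $\xi\to0$ along the iteration, which forces $v\to\infty$ and $s\to\infty$. The limit has $b_N=0$ and $b_S=az_S/(a+1)$. Letting $\eta\downarrow0$ proves part 2. $\square$

**Remark.** Under orthogonality, the infimum of $\limsup_nP(\text{selection error})$ over proper diagonal models lies between

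$$\exp\{-(5/2+o(1))k^2\}\quad\text{and}\quad\exp(-2k^2),$$

where $o(1)$ refers to $k\to\infty$. For $k=3$, the bound in part 2 approaches $1.5\times10^{-10}$ as $\rho\uparrow1$. Separate thresholding at two standard errors has error probability $0.13$. Part 1 also shows that the unperturbed iteration of [9], with fixed $(w,\theta)$, is not selection consistent.

## 5. Conclusion

The aim of [9], an oracle estimator arising from a fixed random-effect model, can be achieved by the h-likelihood iteration itself. Achieving it stably at every $\beta$ requires at least three predictors and conditionally correlated effects.

The constructions establish what is possible pointwise as $n\to\infty$, and we make no claim about their behaviour at moderate sample sizes. We have not settled whether part 1 of Theorem 1 holds for EM, whether stability can be dropped when $d=2$, or what the exact constant in the exponent of Section 4 is.

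## Appendix. A correlated distribution for random effects

Let $d\ge3$. For each nonempty $M\subset\{1,\dots,d\}$, called a *pattern*, fix distinct indices $p,q$. Take both in $M$ if $|M|\ge2$, and both outside $M$ if $|M|=1$. Put

$$\alpha_M=100^{|M|-d},\qquad r_m=m^{1/5},\qquad\delta_m=2^{-m}/r_m.$$

Let $\Gamma_m$ and $\Gamma_m'$ be the sets of odd multiples of $2^{-10m}$ and of $2^{-10m-1}$, respectively, in $[-m,m]$. All these grids are disjoint. Define $H_\gamma(b)=b_q-\gamma b_p$ and, when $M=\{j\}$,

$$V_m(b)=b_j-\delta_mb_p,\qquad V_m'(b)=b_j-\delta_m(1+1/r_m)b_p.$$

For each pattern and each *level* $m\ge1$, the possible values of $u$, called *components*, are as follows.

| Component | Range | Quadratic form $Q_u(b)$ | Height $h_u$ |
|---|---|---|---|
| $u_1(m,\gamma)$ | $\gamma\in\Gamma_m'$ if $M$ is a singleton, otherwise $\gamma\in\Gamma_m$ | $4^m\lvert b_M\rvert^2+2^{20m}H_\gamma^2$ | $\alpha_Mm$ |
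| $u_2(m,\gamma)$ | $\gamma\in\Gamma_m'$ | $4^mr_m^3(V_m')^2+2^{30m}H_\gamma^2$ | $\alpha_Mm+r_m^4$ |
| $u_3(m)$ | | $4^mr_m^7V_m^2$ | $\alpha_Mm+2r_m^4$ |
| $u_4(m,\gamma)$ | $\gamma\in\Gamma_m$ | $4^mr_m^9V_m^2+2^{20m}H_\gamma^2$ | $\alpha_Mm+3r_m^4$ |
| $u_5(m,\gamma,l)$ | $\gamma\in\Gamma_m$, integer $l\ge m$ | $4^m(l/m)^2\lvert b_M\rvert^2+2^{30l}H_\gamma^2$ | $3\alpha_Ml$ |

Types 2–4 are present only for singleton patterns. The *index* $l$ of a component of types 1–4 is its level. There are $O(l2^{10l})$ components of index $l$, and each has $h_u\le3\alpha_Ml+C$. We shall also use $l^2\le4^m(l/m)^2\le4^l$.

Define the model by

$$b^T\Omega_ub=|b|^2+Q_u(b),\qquad f(u)\propto e^{h_u/2}(\det\Omega_u)^{-1/2}.$$

The determinant is at least $2^{22m}$ for types 1 and 4, at least $4^m$ for type 3, and at least $2^{30l}$ for types 2 and 5. Since $e^{1/2}<2$ and $e^{3/2}<2^5$, the weights are summable.

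The HL step selects the *winner*, which maximizes the score

$$g_u(b)=h_u-Q_u(b),$$

and moves to $b(u)=(A+\Omega_u)^{-1}Az$. At a point with no zero coordinate, scores tend to $-\infty$ with the index, so a winner exists. Almost surely this applies to $z$ and to every $b(u)$.

### Analysis of the fitting algorithm

Put $\mu=\lceil\log_2\sqrt n\rceil$ and fix $\eta>0$. We discard a fixed number of events, each of probability at most $\eta+o(1)$. On the remaining event, all constants and order bounds are nonrandom and uniform over components and iterations. They may depend on $\eta$, $d$, $\beta$ and the design. Since $\eta$ is arbitrary, it suffices to prove the conclusions of Theorem 1(1) on that event.

First, we may assume that $|z-\beta|\le C2^{-\mu}$. If $k\ge1$, write $\alpha=\alpha_N$ and $\gamma(b)=b_q/b_p$ for the pair belonging to $N$, and assume also that $|\gamma(z)|\le C$. We use four facts.

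**(A1)** On a small closed ball about $\beta$, the scores of patterns $M\not\subset N$ tend uniformly to $-\infty$ with the index. This follows directly from the table.

**(A2)** If $k\ge1$, the component $u_1(\mu,\gamma)$ of pattern $N$ with $\gamma$ nearest to $\gamma(z)$ scores at least $\alpha\mu-C$ at $z$. Any component of pattern $N$ with such a score has index at least $0.3\mu$.

**(A3)** Suppose that $|x-z|_A^2+Q_u(x)\le C$ for some $x$. Then $b=b(u)$ satisfies

$$|b-z|\le C2^{-\mu},\qquad Q_u(b)\le C,\qquad|\ell(b)|\le C2^\mu/w$$

for every term $w\ell^2$ of $Q_u$ with $\ell\in\{H_\gamma,V_m,V_m'\}$.

The first two bounds hold because $b$ minimizes $|b-z|_A^2+|b|^2+Q_u(b)$. The normal equations then give

$$\tfrac12\nabla Q_u(b)=A(z-b)-b=O(2^\mu).\tag{9}$$

For $M=\{j\}$, the third bound follows from coordinates $j$ and $q$ of (9). For $|M|\ge2$, take the inner product of (9) with $e_q-\gamma e_p$.

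**(A4)** If (A3) applies to $u=u_5(m,\gamma,l)$ of pattern $N$, with $l\ge0.3\mu$, then $|b_N(u)|\le C/l$. Moreover, $u_5(m,\gamma,\lfloor3l/2\rfloor)$ scores at least $4.5\alpha l-C$ at $b(u)$. Indeed, its quadratic form there is at most $(9/4)Q_u+C2^{2\mu-15l}$.

### No null coefficient

By (A1), only finitely many fixed components can win near $\beta$. Each gives $b(u)=z+O(1/n)$, so the iterates remain in a finite set. By the proof of Lemma 1, $2\log\pi(b)-|b-z|_A^2$ increases strictly whenever the iterate moves. The sequence is therefore eventually constant, and its limit is $b^\circ+O(1/n)$.

### At least two null coefficients

Let $x$ be a normal vector with covariance at least $\sigma^2I$. Then

$$P\{g_v(x)\ge0\text{ for some }v\text{ of index}>L\}\le C\sigma^{-1}\sqrt L\,2^{-L}.\tag{10}$$

To see this, consider index $l$. For types 1–4, a nonnegative score forces one of boundedly many forms $x_j$, $V_l(x)$, $V_l'(x)$ to be $O(\sqrt l\,2^{-l})$. For type 5, it forces one of $O(l2^{10l})$ forms $H_\gamma(x)$ to be $O(\sqrt l\,2^{-15l})$. Each form has density at most $1/\sigma$, and summing over $l>L$ gives (10).

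Apply (10) to $z$ with $L=2\mu$. Next let $u$ have index $l\ge0.3\mu$. Since $\|A+\Omega_u\|\le C2^{31l}$, we can apply (10) to $b(u)$ with $\sigma=c2^{-31l}$ and $L=43l$. The resulting bounds sum to $o(1)$ over all such $u$.

We may therefore assume that components of patterns $M\subsetneq N$ score at most $0.06\alpha\mu+C$ at $z$, and at most $1.29\alpha l+C$ at each such $b(u)$. By (A1) and (A2), the first winner has pattern $N$ and height at least $\alpha\mu-C$.

For every component of pattern $N$, (A3) applies with $x=\beta$. After $u_1(m,\gamma)$ wins, $u_5(m,\gamma,m)$ scores at least $3\alpha m-C$ at the new iterate. After a component of type 5 wins, (A4) applies. In either case, the next winner has pattern $N$ and at least $1.4$ times the previous height.

Thus the indices diverge, and $Q_u(b(u))\le C$ gives $b_N^t\to0$. These forms $Q_u$ do not involve $b_S$, so (9) gives

$$b_S^t\to(A_{SS}+I)^{-1}(Az)_S=b_S^\circ+O(1/n).$$

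By (A3), all iterates are within $C2^{-\mu}$ of $\beta$.

### One null coefficient

Let $N=\{j\}$. The hyperplanes $H_\gamma=0$ now constrain nonnull coefficients, so the first hyperplane must be released to recover efficiency. We show that the winners have types $1,2,3,4,5,5,\dots$, with type 3 providing the release.

Every point considered will be within $C2^{-\mu}$ of $\beta$. At such points $|H_\gamma(b)|\asymp|\gamma(b)-\gamma|$, and the bound in (A2) holds. Hence only components of pattern $N$ and index at least $0.3\mu$ need be considered.

A component of type 2 or 5 and index $l$ has negative score whenever

$$|H_\gamma(b)|\ge c2^{-14.3l}.\tag{11}$$

For $x=z$, and for $x=b(u_3(m))$ with $|m-\mu|\le C$, we may assume that

$$|H_\gamma(x)|\ge2^{-14l}\quad\text{for all }l\ge0.3\mu\text{ and }\gamma\in\bigcup_{m'\le l}(\Gamma_{m'}\cup\Gamma_{m'}').\tag{12}$$

Indeed, these normal forms have standard deviation at least $c2^{-\mu}/\mu^2$. A union bound gives failure probability $O(\mu^32^{-0.2\mu})$.

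Components of type 1 score at most

$$G(b)=\max_m(\alpha m-4^mb_j^2)\le\alpha\log_2(1/|b_j|)+C.$$

Say that $b$ *avoids level $m$* if $|V_m(b)|\ge c(|b_j|+\delta_m)$. Components of types 3 and 4 at an avoided level have $Q_u(b)\ge c^2(r_m^74^mb_j^2+r_m^5)$. They therefore score at most $G(b)-r_m^4$.

We also need the following observation.

**(B)** Let $\xi$ be a centred normal variable with standard deviation of order $2^{-\mu}$. Outside an event of arbitrarily small probability, every $b$ with $b_j=\xi+o(2^{-\mu})$ and $b_p=\beta_p+o(1)$ satisfies $|b_j|\asymp2^{-\mu}$ and avoids all levels.

For small $c$, the event $|\xi-\delta_m\beta_p|<2c(|\xi|+\delta_m)$ confines $\xi$ to an interval of length $O(c\delta_m)$ about $\delta_m\beta_p$. Its probability is at most $Cc\,2^\mu\delta_m\exp(-c'4^\mu\delta_m^2)$. Since $\delta_{m+1}\le\delta_m/2$, these probabilities sum to $O(c)$. Restricting also to $|\xi|\asymp2^{-\mu}$ absorbs the perturbations and proves (B).

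**Step 1.** By (12), and by (B) with $\xi=z_j$, the winner at $z$ is some $u=u_1(m,\gamma_0)$. Its score is at least $\alpha\mu-C$, so

$$|m-\mu|\le C,\qquad Q_u(z)\le C,\qquad|\gamma(z)-\gamma_0|\le C2^{-10\mu}.$$

Fix this $m$ and write $r=r_m$. By (A3) with $x=z$, we have $|H_{\gamma_0}(b^1)|\le C2^{-19\mu}$.

Put $a=e_q-\gamma_0e_p$ and $B=A+4^me_je_j^T$. Equation (9) says that $B(b^1-z)+4^mz_je_j+b^1$ is a multiple of $a$. Since $a^T(b^1-z)=O(2^{-10\mu})$,

$$b^1-z=-4^mz_j\Pi e_j+O(1/n),\qquad\Pi=B^{-1}-\frac{B^{-1}aa^TB^{-1}}{a^TB^{-1}a}.$$

Replacing $\gamma_0$ by $\beta_q/\beta_p$ changes $\Pi$ by $o(1/n)$. Hence $b_j^1=\lambda z_j+o(2^{-\mu})$, where $\lambda$ is nonrandom for each $n$ and $m$. Since $0\le\Pi_{jj}\le(B^{-1})_{jj}$,

$$c\le\{1+4^m(A^{-1})_{jj}\}^{-1}\le\lambda\le1.$$

Apply (B) for each of the boundedly many possible $m$. We may then assume that $|b_j^1|\asymp2^{-\mu}$ and that $b^1$ avoids all levels.

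**Step 2.** Suppose that

$$|H_{\gamma_0}(b)|\le C2^{-19\mu},\qquad|b_j|\ge c\delta_m.\tag{13}$$

We claim that every component of type 2 or 5, other than $u_2(m,\gamma_0)$, has negative score at $b$. Let such a component have level $m'$, index $l$ and slope $\gamma$. Disjointness of the grids gives $\gamma\ne\gamma_0$. There are three cases.

- If $m'>1.5\mu$, then $4^{m'}b_j^2/m'\to\infty$ uniformly. Type 5 scores at most $(l/m')(3m'-4^{m'}b_j^2)<0$. For type 2, use $|V_{m'}'(b)|\ge|b_j|/2$.
- If $l\le0.7\mu$, then $|\gamma(b)-\gamma(z)|\le C2^{-10\mu}=o(2^{-14l})$. Thus (12) implies (11).
- If $l>0.7\mu$ and $m'\le1.5\mu$, then $|\gamma-\gamma_0|\ge2^{-10\max(m,m')-1}$. This is at least both $c2^{-15\mu}$ and $c2^{-14.3l}$, so (13) implies (11).

This proves the claim. At $b^1$, condition (13) holds, and types 1, 3 and 4 score at most $\alpha m+C$. The component $u_2(m,\gamma_0)$ scores $\alpha m+r^4-O(r^3)$, so it wins.

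Its quadratic form can be made zero by changing $z_j$ and $z_q$ by $O(2^{-\mu})$. Hence (A3) applies. It follows that $b^2$ satisfies (13), and that

$$|V_m'(b^2)|\le C2^{-\mu}r^{-3},\qquad|V_m(b^2)|\asymp2^{-\mu}r^{-2}.$$

**Step 3.** Whenever $V_m(b)=o(\delta_m)$, the point $b$ avoids every level other than $m$, and $G(b)\le\alpha m+O(\log m)$. At such a point, type 1 scores at most $\alpha m+o(r^4)$, as do types 3 and 4 at other levels.

At $b^2$, the component $u_3(m)$ scores $\alpha m+2r^4-O(r^3)$. Type 4 at level $m$ has $Q_u(b^2)\ge cr^5$. By Step 2, types 2 and 5 score at most $\alpha m+r^4$. Thus $u_3(m)$ wins.

Applying (A3), with $x$ obtained from $z$ by setting $x_j=\delta_mz_p$, gives $|V_m(b^3)|\le C2^{-\mu}r^{-7}$. In particular, $b_j^3=O(\delta_m)$. Since $[A(z-b^\circ)]_S=0$, the $S$-coordinates of (9) yield

$$A_{SS}(b_S^3-b_S^\circ)=-A_{Sj}b_j^3+O(1).$$

Consequently $b^3=b^\circ+o(2^{-\mu})$.

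**Step 4.** At $b^3$, types 2 and 5 are excluded by (12). The nearest slope in $\Gamma_m$ gives a component of type 4 with score at least $\alpha m+3r^4-C$. By the first paragraph of Step 3, the winner is therefore some $u=u_4(m,\gamma_1)$ with $Q_u(b^3)\le C$. Using (A3) with $x=b^3$, we obtain

$$\gamma_1=\gamma(b^\circ)+o(2^{-\mu}),\qquad|H_{\gamma_1}(b^4)|\le C2^{-19\mu},\qquad|b_j^4|\asymp\delta_m.$$

**Step 5.** Near $\beta$, every component of types 1–4 satisfies

$$g_u(b)\le2\alpha\log_2(1/|b_j|)+C.\tag{14}$$

Indeed, at level $m'$ its height is at most $2\alpha m'+C$, and its quadratic form is at least $4^{m'}b_j^2/4$ once $2^{-m'}\le c|b_j|$.

At $b^4$, the component $u_5(m,\gamma_1,m)$ scores at least $3\alpha m-C$. By (14), the winner has type 5 and index $l\ge\mu-C$. Any winner of type 5 has positive score, and hence has $|H_\gamma|\le2^{-14l}$ at the point where it wins. The winner $u=u_5(m',\gamma,l)$ at $b^4$ therefore satisfies

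$$l\ge\mu-C,\qquad\gamma=\gamma(b^\circ)+o(2^{-\mu}).\tag{15}$$

We show that all subsequent winners have type 5 and satisfy (15) uniformly. Given such a winner $u$, put

$$E_\gamma=\{x:x_j=0,\ H_\gamma(x)=0\}.$$

This subspace contains a point within $o(2^{-\mu})$ of $b^\circ$, so (A3) and (A4) apply to $b=b(u)$. By (9), $A(b-b^\circ)+b$ is orthogonal to $E_\gamma$. The distance from $b-b^\circ$ to $E_\gamma$ is at most $|b_j|+o(2^{-\mu})$. Taking the inner product with the projection of $b-b^\circ$ onto $E_\gamma$ gives

$$|b-b^\circ|\le C|b_j|+o(2^{-\mu}).\tag{16}$$

Coordinate $j$ of (9) is

$$\{1+4^{m'}(l/m')^2\}b_j+[A(b-b^\circ)]_j=[A(z-b^\circ)]_j=z_j/(A^{-1})_{jj}.$$

The right side has absolute value at least $c2^\mu$. Since $n\le C4^l$, this equation and (16) imply $|b_j|\ge c4^{-l}$. By (14), types 1–4 score at most $4\alpha l+C$ at $b$, whereas (A4) supplies a score of at least $4.5\alpha l-C$.

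The next winner thus has type 5 and index at least $1.4l$. Its slope differs from $\gamma$ by at most $C2^{-14l}$. These changes sum to $O(2^{-14\mu})$ over all iterations, so (15) persists uniformly.

Finally, the indices diverge and the slopes converge to some $\gamma_\infty$. By (A3) and (A4), every limit point $b$ of the bounded sequence $b^t$ lies in $E_{\gamma_\infty}$. By (9), it also satisfies $A(b-z)+b\perp E_{\gamma_\infty}$. These conditions determine a unique point $\hat\beta$, so $b^t\to\hat\beta$ and $\hat\beta_j=0$. Equation (16) gives $\hat\beta-b^\circ=o(2^{-\mu})$, and all iterates are within $C2^{-\mu}$ of $\beta$. This completes the proof of Theorem 1. $\square$
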